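\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\UR}{\operatorname{UR}}

\title{A Short Proof of the Delay-Observer Test for Fault Diagnosis and Prognosis in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The delay-observer test of Wang, Baldi, Yu and Yin, for finite automata observed with bounded delay, is given a short proof.
The proof uses one quantity: the number of events that must be removed from the end of a string to make its observation healthy.
We show that the test is necessary and sufficient for $K^T$-diagnosability of every system, and for $T$-constrained prognosability of every system with arbitrarily long fault-free strings.
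The remaining systems are always prognosable, but a two-state example shows that the test can reject them.
The original statement therefore needs this exception, which can be removed by changing the initial delay value.
\end{abstract}

\section{Introduction}

A monitor of a discrete event system (DES) \cite{CL} sees only some of the events that occur.
Diagnosability \cite{Sampath,CT} asks whether it can detect each fault within a bounded number of steps, and prognosability \cite{GL} asks whether it can announce each fault in advance.
Both questions have also been studied when observations arrive late, in distributed \cite{QK,TK,WBYYd} and networked \cite{Hou} architectures.

For a single observation site with bounded delay, Wang, Baldi, Yu and Yin \cite{WBYY} introduced $K^T$-diagnosability and $T$-constrained prognosability.
Their main result \cite[Theorem~1]{WBYY} states that each property is equivalent to a test on a \emph{delay observer}, whose state estimates carry countdown values.
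Their proof, the only one known to us, treats diagnosis by two contradiction arguments.
One of these splits into two cases, and each branch traces the construction of the observer along selected strings.
Prognosis is left as analogous.

We compute the countdown once, for all strings.
Call the \emph{age} of a string the least number of final events whose removal leaves a healthy observation.
Both properties say that every faulty string has age greater than the delay bound (Lemma~\ref{L1}).
Provided that a healthy string exists, the countdown is zero exactly when the age exceeds that bound (Lemma~\ref{L2}).
This proves both directions for both properties at once.
It also reveals that the prognosis statement of \cite{WBYY} is false as printed: if the fault is unavoidable from the start, the system is prognosable but may fail the test.
Theorem~\ref{T1} establishes the original statement for all other systems and settles this case too.

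The language-level ideas are not new.
Delayed observations are described by projections of truncated strings in, e.g., \cite{Hou}.
The healthy strings for prognosis are the non-indicator strings of Kumar and Takai \cite{KT}.
Lemma~\ref{L1} is a variant of the characterization of bounded predictability by Cassez and Grastien \cite[Lemma~1]{CG}, who also point out its similarity to diagnosability.
What we add is the closed form of the countdown, the resulting proof, and the correction.
The proof invokes no result from these works or from \cite{WBYY}.

Section~\ref{S2} fixes the notation.
Section~\ref{S3} expresses the two properties through the age.
Section~\ref{S4} does the same for the observer and proves the theorem.
Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

The system is a finite, possibly nondeterministic automaton
\[
G=(X,E,\alpha,X_0),\qquad X_0\neq\emptyset,
\]
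and $L$ is the language that it generates from $X_0$.
We write $\epsilon$ for the empty string, $|s|$ for the length of $s$, and $\bar s$ for the set of prefixes of $s$, including $\epsilon$ and $s$.
The event set is split into observable events $E_o$ and unobservable events $E_{uo}$, and the projection $P$ erases the latter.

Let $f\in E$ be the fault and let $K\geq0$ be an integer.
Put $\Delta(s)=-1$ if $s$ is fault-free.
Otherwise, $\Delta(s)$ is the minimum of $K$ and the number of events after the first $f$ in $s$.
In \cite{WBYY}, $L$ is live and $f$ is unobservable; Theorem~\ref{T1} needs neither assumption.

A transmission distance $D\geq0$ and an efficiency $T>0$ determine the delay bound $d=\lceil D/T\rceil$.
The observations that may have been received when $s$ has occurred form the set
\begin{equation}\label{Z}
Z(s)=\{P(r)\mid r\in\bar s,\ |s|-|r|\leq d\}.
\end{equation}
This is the set $P_{E_o}(\zeta^{d}_{E_o}(s))$ of \cite{WBYY}: the operator $\zeta^d_{E_o}$ collects the prefixes of $s$ whose projection lies in \eqref{Z}.

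\subsection{Illustrative example}

\begin{example}[Air heating unit \cite{WBYY}]\label{E1}
The system starts in state $0$ and has two branches,
\[
0\xrightarrow{e_2}1\xrightarrow{e_1}2,\qquad
0\xrightarrow{e_3}3\xrightarrow{\sigma}4\xrightarrow{f}5\xrightarrow{e_1}6,
\]
with $e_2$-loops at states $2$ and $6$.
The events $\sigma$ and $f$ are unobservable.
We take $K=3$ and return to this system in Example~\ref{E2}.
\end{example}

\section{Diagnosability and Prognosability with Delayed Observation}\label{S3}

We recall each property and attach to it a faulty language $L_F$ and a healthy language $L_H$.

\subsection{Diagnosis with Delay}

\begin{definition}[{$K^T$-diagnosability \cite[Def.~2]{WBYY}}]\label{D1}
The language $L$ is $K^T$-diagnosable if $Z(s)\cap Z(t)=\emptyset$ for all $s,t\in L$ with $\Delta(s)=K$ and $\Delta(t)=-1$.
\end{definition}

For diagnosis, set
\begin{align*}
L_F&=\{s\in L\mid\Delta(s)=K\},\\
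L_H&=\{t\in L\mid\Delta(t)=-1\}.
\end{align*}

\subsection{Prognosis with Delay}

\begin{definition}[{$T$-constrained prognosability \cite[Def.~5]{WBYY}}]\label{D2}
The language $L$ is $T$-constrained prognosable if every $s\in L$ with $\Delta(s)=0$ has a prefix $s'$ with the following property.
For each fault-free $t\in L$ with $Z(s')\cap Z(t)\neq\emptyset$, there is an $n$ such that $\Delta(tt')\geq0$ whenever $tt'\in L$ and $|t'|\geq n$.
\end{definition}

For prognosis, set
\begin{align*}
L_F&=\{s\in L\mid\Delta(s)=0\},\\
L_H&=\{t\in L\mid \forall n\ \exists\, tt'\in L:\ |t'|\geq n,\ \Delta(tt')=-1\}.
\end{align*}
The requirement on $s'$ then reads $Z(s')\cap Z(t)=\emptyset$ for all $t\in L_H$.

\subsection{A Common Condition}

In both problems $L_H$ is prefix-closed, and hence so is the set $N=P(L_H)$ of healthy observations.
Define the \emph{age} of $s\in L$ by
\begin{equation}\label{age}
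a(s)=\min\{|s|-|r| : r\in\bar s,\ P(r)\in N\},
\end{equation}
where $\min\emptyset=\infty$.
For $se\in L$ with $e\in E$, we have
\begin{equation}\label{rec}
a(se)=\begin{cases}
0,&\text{if }P(se)\in N,\\
a(s)+1,&\text{otherwise.}
\end{cases}
\end{equation}
The first case forces $a(s)=0$, because $N$ is prefix-closed.
Thus the age never decreases along a string.

\begin{lemma}\label{L1}
Each of the two properties holds if and only if $a(s)>d$ for every $s$ in its language $L_F$.
\end{lemma}

\begin{proof}
For $t\in L_H$ we have $P(t)\in Z(t)\subseteq N$, so the union of these sets $Z(t)$ is $N$.
By \eqref{Z} and \eqref{age},
\[
Z(s)\cap Z(t)=\emptyset\ \text{ for all }t\in L_H\iff a(s)>d.
\]
Definition~\ref{D1} requires this of each $s\in L_F$.
Definition~\ref{D2} requires it of some prefix of each $s\in L_F$, which is equivalent because the age never decreases.
\end{proof}

\section{Verification of Diagnosability and Prognosability}\label{S4}

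\subsection{Delay Observer}

The fault automaton $\hat G=(\hat X,E,\hat\alpha,\hat X_0)$ \cite{YL,WBYY} runs $G$ together with the counter $\Delta$.
Thus $\hat X=X\times\{-1,\dots,K\}$ and $\hat X_0=X_0\times\{-1\}$.
The set $\hat\alpha(s)$ of states reached by $s$ from $\hat X_0$ consists of the pairs $(x,\Delta(s))$ such that $s$ can lead $G$ to $x$.
The faulty and healthy states are chosen as follows.
\begin{itemize}
\item For diagnosis, $\hat X^F$ and $\hat X^H$ consist of the states with counter $K$ and $-1$, respectively.
\item For prognosis, $\hat X^F$ consists of the states with counter $0$, and $\hat X^H$ of those from which there are arbitrarily long runs with counter $-1$ (see also Remark~\ref{R2}).
\end{itemize}
In both problems, $s\in L_F$ if and only if $\hat\alpha(s)$ meets $\hat X^F$, and $t\in L_H$ if and only if $\hat\alpha(t)$ meets $\hat X^H$.
For prognosis the last equivalence uses finiteness: if $t$ has arbitrarily long fault-free extensions, then so does one of the finitely many states in $\hat\alpha(t)$.

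We now write \cite[Algorithm~1]{WBYY} as equations.
A state $y$ of the observer is a set of pairs $(\hat x,u)$ with $\hat x\in\hat X$ and \emph{delay value} $u\in\{0,\dots,d,\infty\}$.
Put $u^-=u-1$ if $0<u<\infty$, and $u^-=u$ otherwise.
Let $\UR(y)$ be the closure of $y$ under the moves
\[
(\hat x,u)\to(\hat x',u^-),\qquad \hat x'\in\hat\alpha(\hat x,e),\ e\in E_{uo}.
\]
An event $e\in E_o$ is \emph{recorded at} $y$ if $\hat\alpha(\hat x,e)\cap\hat X^H=\emptyset$ for all $(\hat x,u)\in y$.
The initial state and the transitions on $e\in E_o$ are
\begin{align*}
y_0&=\UR(\hat X_0\times\{\infty\}),\\
\beta(y,e)&=\UR\bigl(\{(\hat x',u')\mid(\hat x,u)\in y,\ \hat x'\in\hat\alpha(\hat x,e)\}\bigr),
\end{align*}
where $u'=d$ if $u=\infty$ and $e$ is recorded at $y$, and $u'=u^-$ otherwise.
The state set is $Y=\{\beta(y_0,w)\mid w\in E_o^*\}$.
In the algorithm, $\UR$ is computed by \texttt{RECORD1} and $\beta$ by \texttt{RECORD2}.

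Along a single string these rules produce a value $v(s)$.
Namely, $v(\epsilon)=\infty$, and $v(se)=v(s)^-$, except that $v(se)=d$ when $v(s)=\infty$ and $e$ is an observable event recorded at $\beta(y_0,P(s))$.
As in any subset construction,
\begin{equation}\label{obs}
\beta(y_0,w)=\{(\hat x,v(s))\mid P(s)=w,\ \hat x\in\hat\alpha(s)\}.
\end{equation}
This follows by induction on $|w|$: a string with observation $we$ consists of a string with observation $w$, then $e$, then unobservable events.

\begin{lemma}\label{L2}
If $L_H\neq\emptyset$, then for every $s\in L$,
\[
v(s)=\begin{cases}
\infty,&\text{if }a(s)=0,\\
\max\{d+1-a(s),\,0\},&\text{if }a(s)>0.
\end{cases}
\]
In particular, $v(s)=0$ if and only if $a(s)>d$.
\end{lemma}

\begin{proof}
By \eqref{obs}, an event $e\in E_o$ is recorded at $\beta(y_0,w)$ if and only if no $te\in L_H$ has $P(t)=w$.
This means $we\notin N$, since a string of $L_H$ stays in $L_H$ when cut after its last observable event.

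Now use induction on $|s|$.
As $L_H$ is nonempty and prefix-closed, $a(\epsilon)=0$, and the formula holds for $\epsilon$.
Assume it for $s$, and let $se\in L$.
If $a(s)>0$, then $a(se)=a(s)+1$ and $v(se)=\max\{v(s)-1,0\}$, as required.
If $a(s)=0$, then $P(s)\in N$ and $v(s)=\infty$.
Hence $P(se)\notin N$ exactly when $e$ is observable and recorded at $\beta(y_0,P(s))$.
The pair $(a(se),v(se))$ equals $(1,d)$ when this happens, and $(0,\infty)$ otherwise.
\end{proof}

\subsection{Verification of $K^T$-diagnosability and $T$-constrained prognosability}

The verification function of \cite{WBYY} has $\psi(y)=F$ if some $(\hat x,u)\in y$ satisfies $\hat x\in\hat X^F$ and $u>0$ (including $u=\infty$), and $\psi(y)=H$ otherwise.
The test is
\begin{equation}\label{test}
\psi(y)=H\quad\text{for all }y\in Y.
\end{equation}

\begin{theorem}\label{T1}
Let $G$ be a finite automaton as in Section~\ref{S2}, and let $K\geq0$, $D\geq0$ and $T>0$.
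\begin{enumerate}
\item The language $L$ is $K^T$-diagnosable if and only if the diagnosis observer satisfies \eqref{test}.
\item If $L$ has arbitrarily long fault-free strings, then $L$ is $T$-constrained prognosable if and only if the prognosis observer satisfies \eqref{test}.
Otherwise, $L$ is always $T$-constrained prognosable.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, and under the hypothesis of part 2, we have $\epsilon\in L_H$.
By \eqref{obs} and Lemma~\ref{L2},
\begin{align*}
\eqref{test}&\iff v(s)=0\ \text{ for all }s\in L_F\\
&\iff a(s)>d\ \text{ for all }s\in L_F,
\end{align*}
and by Lemma~\ref{L1} this is the property in question.
In the remaining case $L_H=\emptyset$, so every age is infinite and Lemma~\ref{L1} gives prognosability.
\end{proof}

\begin{remark}[The exception is necessary]\label{R1}
In \cite{WBYY}, the equivalence in part 2 is stated without its hypothesis.
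Consider the system with initial state $0$, an unobservable transition $0\xrightarrow{f}1$, and an observable loop $1\xrightarrow{e}1$.
Its language is live.
The only fault-free string is $\epsilon$, and every nonempty string contains $f$, so Definition~\ref{D2} holds for all $D$ and $T$.
However, $y_0$ contains $((1,0),\infty)$, so $\psi(y_0)=F$.

To repair the test, start with the delay value $0$ in place of $\infty$ when $\hat X_0\cap\hat X^H=\emptyset$, that is, when $L_H=\emptyset$.
All values then remain $0$, and \eqref{test} holds.
With this change both equivalences are valid for every system.
\end{remark}

\begin{remark}[Healthy states for prognosis]\label{R2}
Equation (13) of \cite{WBYY} applies $\Delta$ to a continuation from a state $\hat x$.
We have let the counter continue from its value at $\hat x$.
One could instead restart it at $-1$, which may add post-fault states to $\hat X^H$.
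For unobservable $f$ the verdict of \eqref{test} is the same, so Theorem~\ref{T1} covers this reading as well.

Indeed, suppose that \eqref{test} holds under one reading.
By construction, the values in an observer state $y$ are either all finite or all infinite, and $\hat X^H$ affects $\beta(y,e)$ only in the second case.
In that case all counters in $y$ are $-1$.
Otherwise some run would have value $\infty$ just after its first fault, violating \eqref{test}.
The counters remain $-1$ after an observable event, and the two readings agree on such states.
Hence they produce the same observer.
\end{remark}

\begin{remark}[Complexity]
By Lemma~\ref{L1}, the number $m=\min_{s\in L_F}a(s)$ decides the property for all delays: it holds if and only if $d<m$.
By \eqref{age}, $m$ is the distance in $\hat G$ to $\hat X^F$ from the set of states reached by strings with observation in $N$.
That set is obtained from two copies of $\hat G$ synchronized on $E_o$, by taking the first components of the reachable pairs whose second component is in $\hat X^H$.
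Thus $m$ is computable in time polynomial in $|X|$, $|E|$ and $K$.
For prognosis, this is essentially the procedure of \cite[Sec.~4.2]{CG}.
\end{remark}

\begin{example}[Ages and delay values]\label{E2}
In Example~\ref{E1}, take $d=2$ and follow the faulty branch.
The values after each event are
\[
\begin{array}{l|cccccc}
 &e_3&\sigma&f&e_1&e_2&e_2\\\hline
a\ \text{(diagnosis)}&0&0&0&1&2&3\\
v\ \text{(diagnosis)}&\infty&\infty&\infty&2&1&0\\\hline
a\ \text{(prognosis)}&1&2&3&4&5&6\\
v\ \text{(prognosis)}&2&1&0&0&0&0
\end{array}
\]
The branch enters $L_F$ at the sixth event for diagnosis and at the third for prognosis.
In both cases $m=3$, so each property holds exactly when $d\leq2$.
This agrees with Examples 2, 3 and 5 of \cite{WBYY}.
\end{example}

\section{Conclusion}\label{S5}

When a healthy string exists, the value stored by the delay observer is a fixed function of the age, and it vanishes exactly when the age exceeds the delay bound.
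This identity proves the test of \cite{WBYY} for diagnosis in general, and for prognosis whenever arbitrarily long fault-free strings exist.
The other systems are always prognosable, and a change of the initial value makes the test accept them.
It would be of interest to find a similar description for the distributed delay recorders of \cite{WBYYd}.

\begin{thebibliography}{99}

\bibitem{CL} C.~G. Cassandras and S.~Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd ed. Springer, 2008.

\bibitem{Sampath} M.~Sampath, R.~Sengupta, S.~Lafortune, K.~Sinnamohideen, and D.~Teneketzis, ``Diagnosability of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~9, pp.~1555--1575, 1995.

\bibitem{CT} F.~Cassez and S.~Tripakis, ``Fault diagnosis with static and dynamic observers,'' \emph{Fundamenta Informaticae}, vol.~88, no.~4, pp.~497--540, 2008.

\bibitem{GL} S.~Genc and S.~Lafortune, ``Predictability of event occurrences in partially-observed discrete-event systems,'' \emph{Automatica}, vol.~45, no.~2, pp.~301--311, 2009.

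\bibitem{QK} W.~Qiu and R.~Kumar, ``Distributed diagnosis under bounded-delay communication of immediately forwarded local observations,'' \emph{IEEE Trans. Syst., Man, Cybern. A}, vol.~38, no.~3, pp.~628--643, 2008.

\bibitem{TK} S.~Takai and R.~Kumar, ``Distributed failure prognosis of discrete event systems with bounded-delay communications,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~5, pp.~1259--1265, 2012.

\bibitem{WBYYd} J.~Wang, S.~Baldi, W.~Yu, and X.~Yin, ``Distributed fault diagnosis in discrete event systems with transmission delay impairments,'' \emph{IEEE Trans. Autom. Control}, pp.~5508--5515, 2024; arXiv:2608.06035.

\bibitem{Hou} Y.~Hou, Q.~Li, Y.~Ji, G.~Wang, and C.-Y. Weng, ``A new approach for verification of delay coobservability of discrete-event systems,'' arXiv:2110.00265, 2021.

\bibitem{WBYY} J.~Wang, S.~Baldi, W.~Yu, and X.~Yin, ``Fault diagnosis and prognosis in partially-observed discrete event systems with delayed observations,'' arXiv:2608.06295, 2026.

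\bibitem{KT} R.~Kumar and S.~Takai, ``Decentralized prognosis of failures in discrete event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, pp.~48--59, 2010.

\bibitem{CG} F.~Cassez and A.~Grastien, ``Predictability of event occurrences in timed systems,'' arXiv:1306.0662, 2013.

\bibitem{YL} X.~Yin and S.~Lafortune, ``Codiagnosability and coobservability under dynamic observations: Transformation and verification,'' \emph{Automatica}, vol.~61, pp.~241--252, 2015.

\end{thebibliography}
\end{document}
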